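# Additive Capacity of DAG Tasks and Near-Optimal Online Scheduling of Small DAG Tasks with Comparable Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated and semi-federated scheduling give every heavy DAG task a private share of the platform. We show that private shares can exceed the capacity a task really consumes by an unbounded factor, and we prove two results for sporadic DAG tasks with constrained deadlines.

First, for integer parameters and release times, a linear program of pseudo-polynomial size defines a capacity $\kappa_i$ for each task. A deterministic dispatcher meets all deadlines on $m$ unit-speed processors whenever $\sqrt m\ge\sqrt{\sum_i\kappa_i}+\sqrt{w(1+\ln H)}$, where $w$ is the largest DAG width and $H$ the largest deadline. No safe additive test can charge a task less than $\kappa_i$, and the second-order term is tight up to a constant in the worst case.

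Second, fix $\epsilon>0$ and a bound on the ratio between relative deadlines. Suppose that $m$ is large enough and every density is a small enough fraction of $m$. Then a polynomial-time algorithm schedules, at speed $1+\epsilon$, every task set that any online scheduler can schedule at unit speed. Under the same assumptions, private shares can require speed arbitrarily close to 2.

## I. Introduction

As processor counts grow, one real-time platform can host many parallel tasks, each of which needs only a small part of it. Such a task is described by a directed acyclic graph (DAG) with total workload $C$, critical path length $L$ and relative deadline $D$. Federated scheduling [2] dedicates $\lceil\gamma\rceil$ processors to a heavy task, where $\gamma=(C-L)/(D-L)$. Jiang, Guan, Long and Yi [1] call $\gamma$ the minimal capacity requirement of the task, and their semi-federated scheduling avoids rounding it up.

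However, rounding is only one source of waste. A private share must absorb the peaks of its task alone, whereas on shared processors the peaks of one task can be placed in the valleys of others. Section VI gives tasks that need arbitrarily large private shares, although many copies of them need fewer than two processors per copy.

This raises two questions. How much capacity does a DAG task consume when processors are shared? And how close can an efficient scheduler come to the best possible one? For the second question, the best guarantee we know of is speed $2-1/m$, achieved by global EDF [3]. For a single large DAG, the factor 2 is conditionally hard to improve [4], [5].

The main challenge is that the best way to execute a DAG depends on releases that have not happened yet, and a partly executed DAG has exponentially many states. We deal with it in the following steps.

First, we study a single DAG with integer parameters and define its *capacity* $\kappa$ by a linear program. Any scheduler needs $n\kappa$ processors for $n$ copies of the task (Theorem 1).

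Second, for integer parameters and releases, we give a runtime dispatcher that needs only $\sum_i\kappa_i$ processors plus a term depending on the widths and on the logarithm of the deadlines (Theorem 2). Hence $\kappa$ is exactly the asymptotic cost of one copy. The extra term cannot be avoided (Theorem 3).

Finally, we go beyond tests that add up one number per task. For fixed $\epsilon$, bounded deadline ratio, large $m$ and densities that are small relative to $m$, we give a polynomial-time scheduler that at speed $1+\epsilon$ matches *every* online scheduler (Theorem 4). The key step shows that all DAGs fall into a bounded number of types, computable by linear programming, such that tasks of one type are interchangeable for online scheduling.

Theorem 4 is a complexity result. Its constants have tower-type growth, and its benchmark is the best online scheduler, whereas [3] compares with a clairvoyant one. Theorem 2 has small explicit constants and allows any deadline ratio.

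## II. Preliminary

### A. Task Model

A task set $\{\tau_1,\dots,\tau_n\}$ runs on $m$ identical processors. Task $\tau_i$ has a DAG whose vertices have positive WCETs, a relative deadline $D_i$ and a period $T_i\ge D_i$. It releases jobs at least $T_i$ apart. A vertex can start once its predecessors have finished. It may be preempted and migrated, but uses one processor at a time.

We write $C_i$ for the total WCET and $L_i$ for the length of a longest path. The *density* is $C_i/D_i$, and a task is *heavy* if its density exceeds 1. The *width* of a DAG is the largest number of pairwise incomparable vertices. Our schedulers simply idle if a vertex finishes early, so we assume that every vertex takes its WCET. As usual, the time for scheduling decisions is not charged to the processors.

An *online scheduler* is deterministic, knows all DAGs and parameters, and has unlimited computing power. Its decisions at time $t$ depend only on releases up to $t$. A task set is *online feasible* if some online scheduler meets all deadlines at unit speed for all legal release sequences. A *clairvoyant* scheduler also knows future releases, which can be a strict advantage [6].

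### B. Semi-Federated Scheduling

A *private platform* is a set of processors dedicated to one task, each running at most at full speed. Its capacity is the total speed. Federated scheduling uses full-speed processors, and the container tasks of [1] also emulate slower ones. By [1, Theorem 1 and Lemma 2], a heavy task with $L<D$ meets its deadline on a private platform of capacity $\gamma$.

## III. Capacity of a Single DAG

### A. Progress Vectors

Suppose all WCETs are multiples of a *tick*, which we use as the time unit. Replace each vertex by a chain of unit *pieces*.

**Definition 1.** A *progress vector* $x$ assigns to each piece a value in $[0,1]$ such that $x(u')\le x(u)$ for every edge $(u,u')$. For a positive integer $Q$, a pair $x\to x'$ of progress vectors is a *$Q$-step* if

- $x\le x'$, and
- $x'(u')\le x(u)$ whenever there is a path with $Q$ edges from $u$ to $u'$.

The *work* of the step is $\sum_u(x'(u)-x(u))$.

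All these conditions are linear. The next two lemmas translate between steps and schedules.

**Lemma 1.** *In a schedule on processors of speed at most 1, let $x$ and $x'$ record the executed fraction of each piece at two instants at most $Q$ ticks apart. Then $x\to x'$ is a $Q$-step.*

*Proof.* Only the path condition needs an argument. Suppose $x'(u')>x(u)$ for a path with $Q$ edges. Between the two instants, the schedule executes in sequence the rest of $u$, the $Q-1$ inner pieces, and a fraction $x'(u')$ of $u'$. This takes at least $1-x(u)+(Q-1)+x'(u')>Q$ ticks, a contradiction. ∎

**Lemma 2.** *For a $Q$-step $x\to x'$ and $\alpha\in(0,1]$, let $P_\alpha=\{u: x(u)<\alpha\le x'(u)\}$.*

1. *Every predecessor $u$ of a piece of $P_\alpha$ lies in $P_\alpha$ or has $x(u)\ge\alpha$.*
2. *$P_\alpha$ splits into at most $Q$ layers of pairwise incomparable pieces, ordered consistently with precedence.*
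3. *For uniform $\alpha$, the mean of $|P_\alpha|$ is the work of the step.*

*Proof.* Part 1 holds because $x'$ does not increase along edges. Since the same is true of $x$, a path between two pieces of $P_\alpha$ stays in $P_\alpha$. A path in $P_\alpha$ with $Q$ edges would give $\alpha\le x'(u')\le x(u)<\alpha$. So layering the pieces by the longest path in $P_\alpha$ that ends at them proves part 2. Part 3 follows from $\Pr[u\in P_\alpha]=x'(u)-x(u)$. ∎

Thus a sequence of steps from $\mathbf 0$ to $\mathbf 1$, together with one threshold $\alpha$, executes every piece exactly once and in a valid order.

### B. The Capacity

**Definition 2.** The *capacity* $\kappa$ of a task with integer WCETs and deadline $D$ is the least number such that some sequence $\mathbf 0=x_0\to\dots\to x_D=\mathbf 1$ of 1-steps has work at most $\kappa$ in every step.

This is a linear program of size polynomial in $C$ and $D$. It is feasible when $L\le D$.

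**Theorem 1.** *Consider a task with integer WCETs and deadline.*

1. *Every private platform with speeds at most 1 on which it meets its deadline has capacity at least $\kappa$. In particular, $\kappa\le\gamma$ for a heavy task with $L<D$.*
2. *If any scheduler meets the deadlines of $n$ simultaneously released copies on $m$ unit-speed processors, then $m\ge n\kappa$.*

*Proof.* Record the progress at times $0,1,\dots,D$ and apply Lemma 1. In part 1, the work of each step is at most the capacity of the platform. In part 2, average the progress vectors of the $n$ copies. By linearity this gives 1-steps, each of work at most $m/n$. ∎

## IV. Runtime Dispatcher

In this section all parameters and release times are integers, and $L_i\le D_i$. Let $K=\sum_i\kappa_i$, let $w$ be the largest width, and put $H=\max_iD_i$ and $\ell=1+\ln H$.

Fix an optimal solution of Definition 2 for each task. By Lemma 2, every threshold $\alpha$ gives a *plan* for $\tau_i$ that runs $f_{i,\alpha}(a)$ pieces in the $a$-th tick after the release. We have $f_{i,\alpha}(a)\le w$ and $\mathbb E_\alpha f_{i,\alpha}(a)\le\kappa_i$. The number of distinct plans is at most the number of variables of the program.

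The dispatcher picks a plan for each job so that peaks do not pile up. Put
$$s=\min\{1,\sqrt{w\ell/K}\},\qquad \theta=s/w,\qquad \beta=1+1/H .$$
For each tick $[t-1,t)$ it keeps a weight $Z_t$, initially 1.

> **Algorithm 1** (invoked when $\tau_i$ releases a job at time $r$)
>
> 1. For each plan $\alpha$, consider the update
> $$Z_{r+a}\leftarrow Z_{r+a}\cdot\frac{e^{\theta f_{i,\alpha}(a)}}{\mathbb E_{\alpha'}\,e^{\theta f_{i,\alpha'}(a)}}\qquad(1\le a\le D_i).$$
> 2. Apply the update that minimizes $\Psi_r=\sum_{a=1}^H\beta^aZ_{r+a}$.
> 3. Execute the job according to that plan.

**Theorem 2.** *For integer parameters and release times with $L_i\le D_i\le T_i$, Algorithm 1 meets all deadlines on $m$ unit-speed processors if*
$$\sqrt m\ \ge\ \sqrt K+\sqrt{w(1+\ln H)}.\tag{1}$$

*Proof.* Every plan ends by the deadline, so it suffices to bound the number $\Lambda$ of pieces in any tick.

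We first show that $\Psi_r\le e(H+1)$ at all times. This holds initially. An update leaves $\Psi_r$ unchanged on average over $\alpha$, so the chosen update does not increase it. When time advances to $r+1$, the weight $Z_{r+1+H}$ is still 1. Therefore
$$\Psi_{r+1}\le\Psi_r/\beta+\beta^H\le eH+e .$$
Once the releases at time $r$ are handled, $Z_{r+1}$ is final and is at most $\Psi_r/\beta\le eH$.

By convexity, $e^{\theta f}\le1+(e^s-1)f/w$ for $0\le f\le w$. So each denominator in an update for $\tau_i$ is at most $\exp(\kappa_i(e^s-1)/w)$. At most one job of each task covers a given tick. Hence $\theta\Lambda\le\ell+K(e^s-1)/w$. Since $s\le1$, this gives
$$\Lambda\le w\ell/s+K(1+s)\le K+2\sqrt{Kw\ell}+w\ell\le m .\qquad∎$$

The estimates have slack, so $e^\theta$ can be replaced by a nearby rational. Each invocation then takes pseudo-polynomial time.

By Theorems 1 and 2, $n$ copies of a task need $n\kappa+O(\sqrt n)$ processors, whether the scheduler is online or clairvoyant. The implied constant depends on the task. It follows that a test which accepts whenever $\sum_i\varphi(\tau_i)\le m-o(m)$ is unsafe if $\varphi(\tau)<\kappa(\tau)$ for even one task $\tau$. So $\kappa$ is the best possible additive measure.

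The second-order term in (1) also has the right order.

**Theorem 3.** *Let $w\ge2$, let $n$ be even, and let $y$ be an integer with $\sqrt{n\ln(nw)}\le y\le n/2$. There are $n$ tasks of width $w$, with unit vertices and a common deadline and period $H$, for which even a clairvoyant scheduler needs*
$$K+(w-1)y=K+\Omega\big(\sqrt{Kw\ln H}\big)$$
*processors.*

The proof is in Appendix A.

## V. A Near-Optimal Online Scheduling Algorithm

An additive test must assume that all tasks are at their worst together. We now remove this pessimism. In this section parameters are rational and release times are arbitrary reals.

**Theorem 4.** *For every $\epsilon\in(0,1]$ and $\Delta\ge1$ there are $\mu>0$ and a deterministic polynomial-time algorithm with the following property. Its input is $m$ and a constrained-deadline task set with*
$$\max_iD_i\le\Delta\min_iD_i\qquad\text{and}\qquad\max\{1,C_i/D_i\}\le\mu m\ \text{ for all } i.\tag{2}$$
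*Either it correctly reports that the task set is not online feasible on $m$ processors, or it outputs an online scheduler that meets all deadlines on $m$ processors of speed $1+\epsilon$. This scheduler takes polynomial time per decision.*

There is no restriction on periods, widths or critical paths. Below, a *constant* depends only on $\epsilon$ and $\Delta$. The constant $\mu$ is fixed at the end.

### A. Slots and Ticks

Let $N$ be the total number of vertices in all DAGs, and define
$$k=\lceil24/\epsilon\rceil,\qquad q=\frac{\min_iD_i}{(k+1)(k+2)},\qquad q'=\Big(1+\frac1k\Big)q,\qquad d=\lceil\Delta k(k+2)\rceil,$$
$$d_i=\lceil D_i/q'\rceil\le d,\qquad t_i=\min\{\lfloor T_i/q\rfloor,\ kd\}.$$
Since $T_i\ge(k+1)q$, we have
$$\lfloor T_i/q\rfloor\,q'\ge T_i,\tag{3}$$
and hence $d_i\le t_i$.

Our scheduler works in *slots* of length $q$ and admits each job at the first slot boundary at or after its release. Admissions of $\tau_i$ are at least $t_i$ slots apart. We will compare it with a unit-speed scheduler that works in slots of length $q'$.

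Let a tick have length $g=q'/(kN)$, and put $Q=(k+1)N$. Pad every WCET to a multiple of $g$, and let $W_i$ be the number of pieces of $\tau_i$. By (2),
$$W_i\le C_i/g+N\le\mu mdQ.\tag{4}$$

Padding is harmless in the following sense. Take a unit-speed schedule that meets all deadlines, with legal releases at multiples of $q'$. Whenever a vertex completes, freeze everything else and execute its padding. At most $N$ vertices complete in a slot, so each slot now lasts at most $kN+N=Q$ ticks. By Lemma 1:

**Property 1.** *In each slot of such a schedule, every job makes a $Q$-step, and the total work is at most $mQ$. A job of $\tau_i$ completes within $d_i$ slots.*

Consider releasing all tasks at once. Property 1 lets us report infeasibility if a vertex has more than $dQ$ pieces, or unless
$$\sum_iW_i\le mdQ.\tag{5}$$
From now on the number of pieces is polynomial in the input size.

### B. Menus and Types

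An online scheduler must keep several ways of continuing a job open. We describe these options without reference to the DAG.

**Definition 3.** A *menu* of height $h$ is a finite rooted tree with all leaves at depth $h$ and with edge labels in $[0,1]$. Task $\tau_i$ *serves* a menu of height $d_i$ if its nodes can be given progress vectors such that

- the root has $\mathbf 0$ and every leaf has $\mathbf 1$, and
- an edge with label $a$ is a $Q$-step of work at most $aW_i$.

Whether $\tau_i$ serves a given menu is decided by a linear program.

Put $\eta=1/(kd)$. A menu is *discrete* if its labels are multiples of $\eta$. It is *standard* if, in addition, no node has two identical branches, where a branch is an edge together with the labelled subtree below it. By induction on the height, there are only constantly many standard menus of height at most $d$. Let the constant $M$ bound their number of edges.

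Deleting duplicate branches from the bottom up *reduces* a discrete menu to a standard one. A task serves the reduced menu exactly when it serves the original: restrict the progress vectors in one direction, and copy them in the other. A walk down the original menu can be followed, edge by edge and with the same labels, in the reduced one.

**Definition 4.** The *type* of $\tau_i$ consists of $d_i$, $t_i$ and the set of standard menus that $\tau_i$ serves.

The number of types is at most a constant $\Gamma$, and all types are computable in polynomial time. If some task serves no standard menu, Property 1 lets us report infeasibility.

**Lemma 3.** *Take finitely many discrete menus on the same tree, each served by some task of type $\vartheta$. Then every task of type $\vartheta$ serves every menu on this tree whose labels are at least a fixed convex combination of theirs.*

*Proof.* Each given menu reduces to a standard menu that belongs to $\vartheta$. So any one task of type $\vartheta$ serves all the given menus. Take the same convex combination of its progress vectors. The conditions of Definition 3 are linear and are preserved when labels increase. ∎

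The tree in Lemma 3 may branch arbitrarily. This is what allows us to define types before we know how many choices the environment has.

### C. A Game of Constant Size

Put $b=2k\Gamma d$ and $B=mQ/b$. We require $\mu\le1/(kbd)$, so that (4) gives $W_i\le B/k$. The *size* of a set of tasks or jobs is the sum of their $W_i$.

Pack the tasks of each type $\vartheta$ greedily into $n_\vartheta$ *groups* with sizes in $[B,(1+1/k)B)$, leaving a remainder of size less than $B$. By (5) there are at most $bd$ groups in total. Write $d_\vartheta$ and $t_\vartheta$ for the parameters of type $\vartheta$.

The following game is played in rounds.

1. The adversary releases any set of groups. Two releases of a group of type $\vartheta$ must be at least $t_\vartheta$ rounds apart.
2. For each released group, the scheduler picks a standard menu of its type and starts at the root.
3. In every unfinished menu, the scheduler moves down one edge. It loses if the labels of these edges sum to more than $(1+3/k)b$.

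A position records, for each group, its remaining menu and the number of rounds since its last release, capped at $t_\vartheta$. There are constantly many positions. By repeatedly deleting losing positions, we can decide whether the scheduler can avoid losing forever, and compute a strategy if it can.

**Lemma 4.** *If the task set is online feasible, the scheduler has a strategy that never loses.*

*Proof.* Let $\mathcal A$ be an online scheduler that meets all deadlines.

The game may release a task with a long period too often, because $t_i$ is capped. We therefore restart $\mathcal A$ regularly. For each *offset* $o\in\{0,\dots,k-1\}$, cut the rounds into frames that begin at the rounds congruent to $od$ modulo $kd$. Run a fresh copy of $\mathcal A$ for each frame. When a group is released in round $\sigma$ of the frame, all its tasks release a job to this copy at time $\sigma q'$.

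Each copy sees a legal release sequence. Indeed, if $\tau_i$ is released twice in one frame, then $t_i<kd$, so $t_i=\lfloor T_i/q\rfloor$ and (3) applies.

For a given offset, two copies can be active together only during the first $d$ rounds of a frame. In any round this happens for at most one offset. By Property 1, the work done in a round, averaged over the offsets, is at most $(1+1/k)mQ$.

Suppose a group $G$ of type $\vartheta$ and size $W_G$ is released in round $\sigma$. Build the tree of possible continuations, of height $d_\vartheta$. The root has one child, representing round $\sigma$. A node at depth $j\ge1$ has one child for each legal move of the adversary in round $\sigma+j$.

Fix a member $\tau_i$ of $G$ and an offset $o$. Since $\mathcal A$ is online, each node determines the progress of the job of $\tau_i$ at the end of the corresponding round. Label each edge with the work done on this job, divided by $W_i$ and rounded up to a multiple of $\eta$. By Property 1, $\tau_i$ serves the resulting menu.

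Average these menus over all members and offsets, with weights $W_i/(kW_G)$, and round up to multiples of $\eta$ again. By Lemma 3, type $\vartheta$ serves the averaged menu. The scheduler picks its reduction and follows the continuation that actually occurs.

If the label traversed for $G$ in some round is $a$, then $aB\le aW_G$. This is at most the work done on $G$ in that round, averaged over the offsets, plus $2\eta W_G$. Summing over the groups and using (5),
$$B\sum a\ \le\ (1+1/k)mQ+2\eta\,mdQ\ =\ (1+3/k)bB .\qquad∎$$

If the scheduler cannot avoid losing, we report infeasibility. Otherwise we fix a strategy that never loses.

### D. Bundles

The tasks of a group need not release together at runtime. We therefore play the game with sets of jobs formed on the fly.

At each slot boundary, pack the admitted jobs of each type greedily into *full bundles*, with sizes in $[(1+1/k)B,(1+2/k)B)$, and at most one smaller *partial bundle*.

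Jobs of type $\vartheta$ admitted within $t_\vartheta$ consecutive slots belong to distinct tasks. Their total size is therefore less than $(n_\vartheta+1)(1+1/k)B$, and they form at most $n_\vartheta$ full bundles. Consequently each full bundle can be announced in the game as the release of a group of its type that is currently allowed to release.

A full bundle uses the menu and the edges that the strategy chooses for that group, one round per slot. A partial bundle follows any path in any standard menu of its type. In both cases, every job of the bundle serves the menu.

At most $\Gamma d$ partial bundles and at most $2bd$ bundles in total move in a slot. The sum of label times bundle size over these moves is at most
$$(1+2/k)(1+3/k)mQ+2B\Gamma d\ \le\ (1+7/k)mQ.\tag{6}$$

### E. Spreading the Work

Bound (6) limits the work of a slot, and Lemma 2 limits the length of its chains. Executing each slot greedily could still take twice as long as allowed, because all jobs might be parallel at the same moments. We prevent this by delaying the jobs by different amounts.

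Divide each slot into $Q'=Q+N$ *cells*, numbered consecutively over all slots. By (2) and (4),
$$\omega:=\lceil\max_iW_i/N\rceil\le\mu md(k+2).$$

Consider a new bundle. For each of its jobs $j$, fix progress vectors on the menu. We will choose a threshold $\alpha_j\in(0,1]$ and a delay $s_j\in\{0,\dots,kQ'-1\}$.

For an edge $e$ of the menu, Lemma 2 gives a set $P_{j,e}$ of pieces in at most $Q$ layers. Cut each layer into parts of at most $\omega$ pieces. This gives at most $Q+|P_{j,e}|/\omega\le Q'$ parts, which we number from 0 in order.

If the bundle traverses $e$ in slot $\sigma$, then part $p$ is placed in cell $\sigma Q'+p+s_j$. This cell lies in one of the slots $\sigma,\dots,\sigma+k$. All parts of a job have the same delay, so precedence is respected.

Let $F_j(e,c)$ be the number of pieces of $P_{j,e}$ placed $c$ cells after the start of slot $\sigma$, for $0\le c<(k+1)Q'$. Let $\bar F_j$ be the mean of this vector when $\alpha_j$ and $s_j$ are independent and uniform.

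**Lemma 5.** *In polynomial time we can choose thresholds and delays for a bundle so that $V=\sum_j(F_j-\bar F_j)$ satisfies $\|V\|_2^2\le2M\omega B$.*

*Proof.* Handle the jobs one at a time, and let $V$ be the sum so far. For the next job,
$$\mathbb E\|V+F_j-\bar F_j\|_2^2\le\|V\|_2^2+\mathbb E\|F_j\|_2^2 .$$
The entries of $F_j$ are at most $\omega$. For each of at most $M$ edges they sum to at most $W_j$. So the last term is at most $M\omega W_j$.

Only polynomially many choices of $(\alpha_j,s_j)$ give different vectors, and we take the best one. The bundle has size at most $2B$, which gives the bound. ∎

The vector $V$ covers all edges of the menu, so the choice is good whichever path is taken later. The complete scheduler is as follows.

> **Algorithm 2** (invoked at each slot boundary)
>
> 1. Pack the admitted jobs into bundles, and announce the full bundles in the game.
> 2. Obtain the menus of the new bundles, and choose thresholds and delays by Lemma 5.
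> 3. Move every unfinished bundle down one edge, and place the pieces of that edge in their cells.
> 4. Execute the cells of the current slot one after another.

**Lemma 6.** *If the constant $\mu$ is small enough, step 4 takes at most $q$ time on $m$ processors of speed $1+\epsilon$.*

*Proof.* The current slot receives pieces only from edges traversed in the last $k+1$ slots, including this one. Write the number of pieces in cell $c$ as $\Lambda(c)=\bar\Lambda(c)+R(c)$. Here $\bar\Lambda$ collects the entries of the vectors $\bar F_j$ for these edges, and $R$ collects the entries of the vectors $V$.

Under a uniform delay, a part lands in a given cell with probability at most $1/(kQ')$. By Lemma 2 and (6),
$$\bar\Lambda(c)\le\frac{(k+1)(1+7/k)mQ}{kQ'}\le(1+8/k)m .$$

At most $2(k+1)bd$ edges contribute to $R$. By Lemma 5 and the Cauchy–Schwarz inequality, each contributes at most $\sqrt{(k+1)Q'\cdot2M\omega B}$ to $\sum_c|R(c)|$. Using $B\le mQ'$ and the bound on $\omega$,
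$$\sum_c|R(c)|\le A\sqrt\mu\,mQ',\qquad A=2(k+1)bd\sqrt{2(k+1)(k+2)Md}.$$
Fix $\mu=\min\{1/(kbd),\,1/(kA)^2\}$. The sum is then at most $mQ'/k$.

The pieces in one cell are independent and have length $g$. McNaughton's wrap-around rule [7] executes them in time $g\max\{1,\Lambda(c)/m\}$ at unit speed. So the slot takes at most
$$g\sum_c\Big(1+\frac8k+\frac{|R(c)|}m\Big)\le\Big(1+\frac9k\Big)gQ'=\Big(1+\frac9k\Big)\Big(1+\frac2k\Big)\Big(1+\frac1k\Big)q$$
at unit speed. This is at most $e^{12/k}q\le(1+\epsilon)q$. ∎

*Proof of Theorem 4.* Every report of infeasibility is correct, by Property 1 and Lemma 4. Otherwise we use Algorithm 2, which is online and takes polynomial time per slot.

A job of $\tau_i$ waits less than one slot for admission and traverses its menu in $d_i$ slots. By Lemma 6, its last piece is executed at most $k$ slots later. Its response time is thus at most
$$(d_i+k+1)q\le\frac k{k+1}D_i+(k+2)q\le D_i .\qquad∎$$

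## VI. Performance Comparison

Our comparison with federated and semi-federated scheduling is analytical. The lower bounds hold however the private platforms are chosen and used.

**Theorem 5.**

1. *For every integer $a\ge3$ there is a task with $\kappa<2$ that needs a private platform of capacity at least $a/2$ at unit speed.*
2. *For every $s<2$ and $\mu>0$ there is an online feasible set of identical implicit-deadline tasks that satisfies (2), but cannot be scheduled by dividing $m$ processors of speed $s$ into private platforms.*

*Proof.* For integers $a\ge3$ and $z\ge1$, build a DAG from layers of unit vertices, with each layer entirely preceding the next. It has $a$ blocks. Each block has $a-1$ layers of one vertex, followed by one layer of $za$ vertices. Let $D=T=a^2+a$.

Run one layer per tick after an initial delay, and average over the delays $0,\dots,a-1$. Any $a$ consecutive layers contain at most $a-1+za$ vertices. So $\kappa<z+1$, even for the deadline $D-1$.

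On a private platform with speeds at most $s$ and capacity $S$, meeting the deadline requires
$$a\Big(\frac{a-1}s+\frac{za}S\Big)\le a^2+a.\tag{7}$$
With $z=s=1$ this gives $S\ge a/2$, which proves part 1.

For part 2, take $n$ copies and $m=n(z+2)$. Postpone each release to the next integer and apply Theorem 2 with deadline $D-1$. For large $n$, the set is online feasible and satisfies (2). In any division into private platforms, some task has $S\le(z+2)s$. Then (7) gives
$$s\ge\frac{a-1+za/(z+2)}{a+1},$$
which tends to 2 as $a$ and $z$ grow. ∎

## VII. Related Work

Federated scheduling [2] and semi-federated scheduling [1] rest on Graham's bound [8]. Later work uses the DAG structure to reduce the number of dedicated processors [9], [10]. Theorem 5 applies to all of these methods. Chen [11] showed that federated scheduling has no constant speedup factor for constrained deadlines, using widely different deadlines. Theorem 5 uses identical tasks. Ueter et al. [12] obtain a constant speedup factor by scheduling servers on shared processors.

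Global EDF has speedup factor $2-1/m$ [3]. For the makespan of one DAG, Svensson [5] proved $2-\epsilon$ hardness under a variant of the Unique Games Conjecture. Bazzi and Norouzi-Fard [4] obtained the same bound with preemption under a stronger hypothesis. These results indicate that Theorem 4 needs some assumption on task size. Bonifaci and Marchetti-Spaccamela [13] decide online feasibility of sequential sporadic tasks by solving a game of exponential size.

Several of our tools are known. The time-indexed program and its integrality are standard in project scheduling [14], and threshold rounding goes back to [15]. Algorithm 1 uses pessimistic estimators [16] in the manner of online load balancing with known durations [17]. Random delays come from packet routing [18]. The principle that many small agents behave like a convex one is that of Shapley and Folkman [19]. Appendix A adapts a standard lower-bound argument from discrepancy theory [20]. Günther et al. [21] approximate optimal online algorithms by reducing to finitely many states, for other objectives.

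To our knowledge, the characterization of the additive capacity of a DAG task and the reduction of DAGs to finitely many interchangeable types are new.

## VIII. Conclusions

For integer parameters and releases, the capacity that a DAG task consumes among many others is the value of a linear program, and it can be far below any private share. For small tasks with bounded deadline ratio on many processors, a polynomial-time scheduler comes within speed $1+\epsilon$ of the best online scheduler. We do not know whether the bound on the deadline ratio can be removed, or whether $\mu$ can be made polynomial in $\epsilon/\Delta$.

## Appendix A: Proof of Theorem 3

Each task will have one unit of slack and, in effect, one binary choice of how to use it. Every combination of choices will cause a peak somewhere.

*Test vectors.* Let $h$ denote the binary entropy function. We use the standard bounds $\binom nj\ge2^{nh(j/n)}/(n+1)$ and $h(\frac12+x)\ge1-4x^2$. They show that a uniform $z\in\{0,1\}^n$ agrees with a fixed vector in at least $n/2+y$ coordinates with probability at least $\rho=2^{-4y^2/n}/(n+1)$.

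Draw $\lceil n/\rho\rceil$ vectors. The probability that some vector of $\{0,1\}^n$ has no such partner among them is at most $2^ne^{-n}<1$. Fix a list $Y$ of this length in which every vector has a partner.

*The tasks.* Each DAG consists of layers of unit vertices, with each layer entirely preceding the next. For every $z\in Y$, task $\tau_i$ has three layers, with sizes $(1,w,1)$ if $z_i=0$ and $(1,1,w)$ if $z_i=1$. These $3|Y|$ layers form a block, which is repeated $R=n(w+1)+1$ times.

The deadline and period are $H=3|Y|R+1$, one more than the number of layers. Thus $\ln H=O(\ln(nw)+y^2/n)=O(y^2/n)$.

No two wide layers are adjacent. Averaging the two plans that run one layer per tick, starting at time 0 or at time 1, gives $\kappa_i\le(w+1)/2$. Hence $K\le n(w+1)/2$ and $\sqrt{Kw\ln H}=O(wy)$.

*The peak.* Release all tasks at time 0, and take any schedule that meets the deadlines. Let layer $p$ of $\tau_i$ finish at time $p+s_i(p)$, with $s_i(0)=0$. Each $s_i$ is non-decreasing and at most 1. So there is a block over which the functions $s_i$ increase by at most $n/R$ in total. Let $I_i$ be the closed interval between the values of $s_i$ at the start and at the end of this block.

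Say that $\tau_i$ is *in layer $p$* between the completions of layers $p-1$ and $p$. During this time, each vertex of layer $p$ is not running for exactly $s_i(p)-s_i(p-1)$. Call an instant *defective* if some task is in a layer of the chosen block and does not run all vertices of that layer. Defective instants have measure at most $wn/R$.

Since $(w+1)n/R<1$, there is an $x\in(0,1)$ that lies in no $I_i$ and is not the fractional part of a defective instant. Put $b_i=1$ if $x$ lies above $I_i$, and $b_i=0$ if it lies below.

Choose $z\in Y$ that agrees with $(b_1,\dots,b_n)$ in at least $n/2+y$ coordinates. Let $p$ be the middle layer of the triple of $z$ in the chosen block. At time $p+x$, task $\tau_i$ is in layer $p+b_i$ and runs all its vertices. That layer has $w$ vertices if $b_i=z_i$, and one vertex otherwise. The number of busy processors is therefore at least
$$n+(w-1)\Big(\frac n2+y\Big)=\frac{n(w+1)}2+(w-1)y\ \ge\ K+(w-1)y .\qquad∎$$
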